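\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\Res}{\mathcal R}

\begin{document}

\title{THE LIMITS OF THE POINTWISE TRANSVERSALITY CONDITION FOR INFINITE HORIZON DELAY EQUATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textsf{Keywords: Infinite horizon; Stochastic delay equation; Maximum principle; Transversality; Characteristic roots; Martingales of finite energy.\newline\newline
2020 Mathematics Subject Classification: 93E20; 34K50; 49K15; 60G44}

\begin{abstract}
The sufficient maximum principle of Agram, Haadem, {\O}ksendal and Proske for infinite horizon delay equations imposes transversality on the present state alone. We show that this is not enough, even if the transversality expression tends to zero for every control. We then give two criteria under which a one-sided pointwise condition is enough, and prove that both are sharp. The first concerns real characteristic roots. In a deterministic linear consumption problem with constant coefficients, an extremal with an exponential adjoint that satisfies Arrow's condition is optimal if and only if its decay rate is the largest real root. The second concerns jump diffusions with full information and bounded, nondegenerate negative feedback. It requires that no martingale of mean one has finite energy for an explicit random weight. For complete market consumption problems with such feedback, this is also necessary for optimality.
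\end{abstract}

\section{Introduction}

On an infinite horizon the adjoint equation has no terminal value, and a condition at infinity must take its place. We study such conditions for the system
\begin{equation}\label{state}
\begin{cases}
dX(t)=b(t,X(t),Y(t),A(t),u(t))\,dt+\sigma(t,X(t),Y(t),A(t),u(t))\,dB(t)\\
\qquad\qquad+\int_{\mathbb R_0}\theta(t,X(t^-),Y(t^-),A(t),u(t),z)\,\tilde N(dt,dz),\\
Y(t)=X(t-\delta),\quad A(t)=\int_{t-\delta}^te^{-\rho(t-s)}X(s)\,ds,\quad X=X_0\text{ on }[-\delta,0],
\end{cases}
\end{equation}
with the reward
\begin{equation}
J(u)=E\Big[\int_0^\infty f(t,X(t),Y(t),A(t),u(t))\,dt\Big].
\end{equation}

Without delay, a control $\hat u$ that maximises a concave Hamiltonian is optimal if $p(t)(X(t)-\hat X(t))$ is asymptotically nonnegative in a suitable sense, where $p$ is the adjoint process; see \cite{AK,HOP}. If $p\ge0$ and $X\ge0$, it suffices that $p\hat X\to0$. This is Arrow's condition. Such conditions need not be necessary \cite{Halkin}.

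Agram, Haadem, {\O}ksendal and Proske \cite[Theorem 3.1]{AHOP} state the sufficiency theorem for \eqref{state} under the condition
\begin{equation}\label{theirs}
E\big[\limsup_{t\to\infty}p(t)(X(t)-\hat X(t))\big]\ge0 .
\end{equation}
Pointwise conditions of this kind are also used in \cite{AO,DHY}. Hamaguchi \cite{Ham} instead places the state and the adjoint in exponentially weighted $L^2$ spaces, which requires a large enough discount rate.

With delay, the pairing of state and adjoint contains a second term, an integral over the last delay window. It is the stochastic form of the classical bilinear form of delay equations \cite{HV}, and it is lost in \cite{AHOP} in the passage from (3.10)--(3.11) to (3.12). One can restore it to the hypothesis. Our question is when it may be left out. A direct estimate does not answer this, since a one-sided condition allows $p(X-\hat X)$ to grow exponentially. We prove the following.

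\begin{enumerate}
\item Theorem 3.1 of \cite{AHOP} is false as stated. It remains false if $p(X-\hat X)$ is required to tend to zero exponentially for every control (Example \ref{ex:zero}).

\item Suppose $p\ge0$ and the memory kernel, relative to $p$, is bounded above by a constant and below by a deterministic convolution kernel of either sign. Then one-sided pointwise transversality suffices if a characteristic function is positive on the positive real axis (Theorem \ref{th:first}). In deterministic linear consumption problems with constant coefficients, an extremal with adjoint $p_0e^{-\lambda t}$ that satisfies Arrow's condition is optimal \emph{if and only if} $\lambda$ is the largest real characteristic root (Theorem \ref{th:root}). Even a steady state with power utility can fail (Example \ref{ex:steady}).

\item Suppose that information is full and that the feedback is negative, random, bounded and nondegenerate. Let $\varphi$ be the value at price $p$ of the state path whose present worth exactly offsets the liabilities created by its past. Then a uniform version of one-sided transversality suffices if
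\[
E\int_0^\infty\frac{M(t)^2}{\varphi(t)}\,dt=\infty\quad\text{for every martingale $M$ with }M(0)=1
\]
(Theorem \ref{th:second}). In complete market consumption problems with such feedback, an extremal that satisfies the uniform Arrow condition is optimal \emph{if and only if} this holds (Theorem \ref{th:energy}). Neither $\int dt/\varphi$ nor $\int dt/E\varphi$ decides the question (Example \ref{ex:two}).
\end{enumerate}

To our knowledge these are the first exact criteria for omitting the memory term. The converse in 3 uses control of the diffusion and jump coefficients. For random kernels of both signs we obtain only the sufficient condition in 2.

Several ideas come from elsewhere. The link between positive solutions and real roots is basic in oscillation theory \cite{GL}, and a related positivity theorem for convolutions is in \cite{DE}. For deterministic $\varphi$ our second test reads $\int dt/\varphi=\infty$, which has the form of Cass's efficiency criterion \cite{Cass}. Stochastic versions of that criterion for overlapping generations are studied in \cite{CG,BR}. The energy test is modelled on the flow criterion for transience \cite{TL} and its form on trees \cite{RL}, with martingales as flows.

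Section 2 fixes the setting. Section 3 contains the counterexample and the two sufficient maximum principles. In Section 4 we show that the criteria are necessary. Two existence results used along the way are proved in Section 5.

\section{Formulation of the problem}

Let $B$ be a Brownian motion and $\tilde N$ an independent compensated Poisson random measure with L\'evy measure $\nu$. Let $\F_t$ be the augmented filtration that they generate, and let $\mathcal E_t\subset\F_t$ be the controller's information. The constants $\delta,\rho>0$ and the history $X_0$ are given. The coefficients $b,\sigma,\theta,f$ are predictable, and $C^1$ in $(x,y,a,u)$.

Controls are $\mathcal E_t$-predictable and take values in a convex subset $\mathcal U$ of a separable Hilbert space; in \cite{AHOP}, $\mathcal U\subset\mathbb R$. The admissible family $\mathcal A$ is any family of controls for which \eqref{state} has a c\`adl\`ag solution and $E\int_0^\infty|f|\,dt<\infty$. It may encode a constraint such as $X\ge0$. A control is optimal if it maximises $J$ over $\mathcal A$.

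We compare a fixed $\hat u\in\mathcal A$ with another $u\in\mathcal A$. Hats denote quantities along $\hat u$, and
\[
\xi=X-\hat X,\qquad \xi=0\text{ on }[-\delta,0].
\]
Martingales and supermartingales are taken c\`adl\`ag, and conditional expectations are taken in jointly measurable, optional versions. The letters $C,c_0,c_1,\dots$ denote positive deterministic constants, and $C$ may change from line to line.

\section{Sufficient maximum principles}

\subsection{The Hamiltonian and the memory term}

The Hamiltonian is
\[
H=f+bp+\sigma q+\int_{\mathbb R_0}\theta(z)r(z)\,\nu(dz).
\]
We write $H_x(t),H_y(t),H_a(t),H_u(t)$ for its derivatives along $\hat u$. For $t-\delta\le s\le t$ define the \emph{memory kernel}
\[
\Gamma(t,s)=H_y(s+\delta)+\int_t^{s+\delta}e^{-\rho(v-s)}H_a(v)\,dv .
\]
The time-advanced adjoint equation of \cite{AHOP} is then
\begin{equation}\label{adj}
dp(t)=-\big(H_x(t)+E[\Gamma(t,t)\mid\F_t]\big)dt+q(t)\,dB(t)+\int_{\mathbb R_0}r(t,z)\,\tilde N(dt,dz).
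\end{equation}
We call $\hat u$, together with a solution of \eqref{adj}, an \emph{extremal} if the following hold for all $u\in\mathcal A$ and $T<\infty$.

\begin{itemize}
\item[(i)] $H(t,\cdot,p(t),q(t),r(t,\cdot))$ is concave in $(x,y,a,u)$.
\item[(ii)] $E[H_u(t)\cdot(u(t)-\hat u(t))\mid\mathcal E_t]\le0$ for a.e.\ $t$.
\item[(iii)] The following random variables are integrable:
\begin{gather*}
\sup_{t\le T}|p(t)\xi(t)|,\qquad \int_0^T\big(|H(t)-\hat H(t)|+|H_u(t)\cdot(u(t)-\hat u(t))|\big)dt,\\
\Big(1+\sup_{t\le T}|\xi(t)|\Big)\int_0^{T+\delta}\big(|H_x|+|H_y|+|H_a|\big)(t)\,dt .
\end{gather*}
\end{itemize}
Here $H(t)$ is evaluated along $u$ with the same $(p,q,r)$. Condition (ii) is the first order form of the conditional maximum condition. Condition (iii) concerns finite time intervals only. Put
\begin{gather}
\Lambda(t)=\int_{t-\delta}^t\Gamma(t,s)\xi(s)\,ds,\qquad S(t)=p(t)\xi(t)+E[\Lambda(t)\mid\F_t],\label{S}\\
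g=H-\hat H-H_x\xi-H_y(Y-\hat Y)-H_a(A-\hat A).\notag
\end{gather}

\begin{lemma}\label{lem:S}
For an extremal, $S(t)+\int_0^t(f-\hat f-g)\,ds$ is a martingale starting at $0$. Moreover $E g(t)\le0$ for a.e.\ $t$, and $g\le0$ a.e.\ if $\mathcal E_t=\F_t$. In particular
\begin{equation}\label{gap}
\limsup_{t\to\infty}ES(t)\le J(\hat u)-J(u).
\end{equation}
\end{lemma}

\begin{proof}
By the It\^o formula, $p\xi$ has drift
\[
H-\hat H-(f-\hat f)-H_x\xi-E[\Gamma(t,t)\mid\F_t]\,\xi .
\]
By (iii), its local martingale part has an integrable supremum on finite intervals, so it is a martingale. Fubini's theorem gives $\Lambda(t)=\int_0^t\Lambda'(s)\,ds$, where
\begin{equation}\label{Lam}
\Lambda'(t)=\Gamma(t,t)\xi(t)-H_y(t)\xi(t-\delta)-H_a(t)\int_{t-\delta}^te^{-\rho(t-s)}\xi(s)\,ds .
\end{equation}
Hence $E[\Lambda(t)\mid\F_t]-\int_0^tE[\Lambda'(s)\mid\F_s]\,ds$ is a martingale. Adding the two drifts proves the first claim. By (i), $g\le H_u\cdot(u-\hat u)$, and the rest follows from (ii).
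\end{proof}

Thus the quantity that certifies optimality is $S$. It cannot in general be replaced by $p\xi$.

\begin{example}[The pointwise term vanishes, but the extremal is not optimal]\label{ex:zero}\rm
Let $\delta=1$ and
\[
m(t)=1+e^{-t},\qquad n(t)=\int_t^{t+1}m(s)\,ds-1=(1-e^{-1})e^{-t}.
\]
Choose a continuous $w\ge0$ with $w=0$ on $(-\infty,2]$ and $w=m/n$ on $[3,\infty)$. Put
\[
G(t)=\exp\Big(-\int_0^tw\,ds\Big),\qquad k(t)=\frac{w(t)G(t)}{G(t-1)} .
\]
Then $G'(t)=-k(t)G(t-1)$. The function $k$ vanishes on $[0,2]$ and decays faster than every exponential. Consider
\[
X'(t)=-k(t)X(t-1)+1_{[0,1]}(t)u(t),\quad X_0=0,\qquad f=-\tfrac12e^{-t}u^2,
\]
with all controls in $\mathcal U=[-1,1]$. For $t\ge1$ we have $X(t)=G(t)\int_0^1u\,ds$.

The adjoint equation is $p'(t)=k(t+1)p(t+1)$. On $[3,\infty)$ it is solved by $p=n/G$, both sides being $m(t+1)/G(t)$. Extend $p$ to $[0,3]$ by solving backwards in steps. The function
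\[
p(t)G(t)-\int_t^{t+1}k(s)p(s)G(s-1)\,ds
\]
has derivative zero. It equals $n(t)-\int_t^{t+1}m\,ds=-1$ for $t\ge3$, and it equals $p(t)$ for $t\le1$. So $p=-1$ on $[0,1]$, and $\hat u=-1_{[0,1]}$ maximises the concave Hamiltonian at every time. For every control,
\[
0\le p(t)\xi(t)=n(t)\int_0^1(u+1)\,ds\le2e^{-t},\qquad t\ge3 .
\]
All hypotheses of \cite[Theorem 3.1]{AHOP} hold, including \eqref{theirs} and the standing assumptions (2.3) and (3.2) of that paper. But $J(\hat u)<0=J(0)$.
\end{example}

We now look for conditions under which one of the following is enough:
\begin{gather}
\lim_{t\to\infty}E\big[(p(t)\xi(t))^-\big]=0,\tag{T1}\\
\lim_{T\to\infty}E\big[\sup_{t\ge T}(p(t)\xi(t))^-\big]=0.\tag{T2}
\end{gather}
If $p$, $X$ and $\hat X$ are nonnegative, then $(p\xi)^-\le p\hat X$. So these follow, for all controls at once, from the corresponding forms of Arrow's condition.

\subsection{A first criterion: real roots}

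\begin{theorem}\label{th:first}
Let $\hat u$ be an extremal with $p\ge0$. Suppose that for a bounded Borel function $\kappa$ and a constant $C$,
\[
\kappa(\tau)p(s)\le E[\Gamma(s+\tau,s)\mid\F_s]\le Cp(s),\qquad s\ge0,\ 0\le\tau\le\delta,
\]
and that
\begin{equation}\label{D}
D(\zeta):=1+\int_0^\delta\kappa(\tau)e^{-\zeta\tau}d\tau>0\qquad\text{for all real }\zeta>0 .
\end{equation}
Then $J(u)\le J(\hat u)$ for every $u\in\mathcal A$ that satisfies (T1).
\end{theorem}

\begin{proof}
Put $Z(t)=E[p(t)\xi(t)^+]$ and $\eta(t)=E[p(t)\xi(t)^-]$. Both are locally bounded, and $\eta\to0$. For $t\ge\delta$,
\[
ES(t)\ge Z(t)+\int_0^\delta\kappa(\tau)Z(t-\tau)\,d\tau-\eta(t)-C\int_0^\delta\eta(t-\tau)\,d\tau .
\]
Suppose $J(u)>J(\hat u)$. By \eqref{gap}, after a shift of the time origin, there is $\varepsilon>0$ with
\begin{equation}\label{ineq}
Z(t)+\int_0^\delta\kappa(\tau)Z(t-\tau)\,d\tau\le-\varepsilon,\qquad t\ge0 .
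\end{equation}
Since $Z\ge0$, Gronwall's inequality shows that $Z$ grows at most exponentially. Let $F_\zeta(T)=\int_0^Te^{-\zeta t}Z(t)\,dt$. Multiplying \eqref{ineq} by $e^{-\zeta t}$ and integrating, we get
\begin{equation}\label{trunc}
D(\zeta)F_\zeta(T)+\varepsilon\int_0^Te^{-\zeta t}dt\le c_1+c_1\big(F_\zeta(T)-F_\zeta(T-\delta)\big),
\end{equation}
where $c_1$ does not depend on $\zeta>0$ or $T\ge\delta$. Let $\zeta_0=\inf\{\zeta>0:F_\zeta(\infty)<\infty\}$.

If $\zeta_0=0$, letting $T\to\infty$ in \eqref{trunc} gives $\varepsilon/\zeta\le c_1$ for all $\zeta>0$, which is impossible.

If $\zeta_0>0$, choose $d>0$ with $D\ge2d$ on $[\zeta_0/2,\zeta_0]$. For $\zeta\in[\zeta_0/2,\zeta_0)$ we have $F_\zeta(T)\to\infty$. So \eqref{trunc} gives
\[
F_\zeta(T)\ge(1+d/c_1)F_\zeta(T-\delta)\qquad\text{for large }T .
\]
Thus $F_\zeta$ grows at a positive exponential rate that does not depend on $\zeta$. But $F_\zeta(T)\le e^{(\zeta'-\zeta)T}F_{\zeta'}(\infty)$ for every $\zeta'>\zeta_0$. Taking $\zeta'-\zeta$ small gives a contradiction.
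\end{proof}

Nonreal zeros of $D$ play no role, and $D(0)=0$ is allowed. The choice $\kappa=0$ covers bounded positive feedback.

\subsection{A second criterion: martingales of finite energy}

For negative feedback we can keep the full randomness of the kernel. Let $\ell(t,s)$, $t-\delta\le s\le t$, be a kernel that is progressively measurable in $(t,\omega)$, jointly with $t-s$. Assume that for constants $\ell_\pm>0$,
\begin{equation}
\ell_-1_{\{t-s\le\delta/2\}}\le\ell(t,s)\le\ell_+ .\tag{L}
\end{equation}
Write $Lx(t)=\int_{t-\delta}^t\ell(t,s)x(s)\,ds$. The \emph{break-even path} $x_*$ is the solution of
\[
x_*(t)=Lx_*(t)\quad(t\ge0),\qquad x_*(t)=1\quad(t<0).
\]
It is positive by Lemma \ref{lem:path}. For $p>0$ define
\begin{equation}\label{R}
\varphi=p\,x_*,\qquad \Res=\inf\Big\{E\int_0^\infty\frac{M(t)^2}{\varphi(t)}\,dt:\ M\text{ a martingale},\ M(0)=1\Big\}.
\end{equation}
The Cauchy--Schwarz inequality and the choice $M=1$ give
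\[
\int_0^\infty\frac{dt}{E\varphi(t)}\le\Res\le E\int_0^\infty\frac{dt}{\varphi(t)} .
\]
In particular $\Res=\int_0^\infty dt/\varphi$ when $\varphi$ is deterministic.

\begin{theorem}\label{th:second}
Let $\mathcal E_t=\F_t$, and let $\hat u$ be an extremal with $p>0$ and $E\int_0^T(p+1/p)\,dt<\infty$ for all $T$. Suppose that
\[
0\le-E[\Gamma(t,s)\mid\F_t]\le p(t)\ell(t,s),
\]
where $\ell$ satisfies (L), and that $\Res=\infty$. Then $J(u)\le J(\hat u)$ for every $u\in\mathcal A$ that satisfies (T2).
\end{theorem}

\begin{proof}
\textbf{Step 1: a supermartingale.} Put
\[
W(t)=S(t)+E\Big[\sup_{s\ge t}(p(s)\xi(s))^-+\int_t^\infty|f-\hat f|\,ds\ \Big|\ \F_t\Big].
\]
By Lemma \ref{lem:S}, $W$ is a supermartingale. By (T2), $E[W(t)-S(t)]\to0$. In view of \eqref{gap}, it is enough to prove that $EW(T_0)\ge0$ for every $T_0$.

\textbf{Step 2: a pathwise inequality.} The bounds on $\Gamma$ give $S\ge p\xi-pL\xi^+$. Hence $p(\xi^+-L\xi^+)\le W$ for a.e.\ $t$, almost surely. Let $L_*$ be the operator with kernel
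\[
\ell_*(t,s)=\ell(t,s)x_*(s)/x_*(t).
\]
Then $v=\xi^+/x_*$ vanishes for $t\le0$ and satisfies $v-L_*v\le W/\varphi$.

Let $K(t,s)$ be the kernel of $K=\sum_{n\ge1}L_*^n$, acting on functions that vanish for $t<0$. By Lemma \ref{lem:path}, $0<K_-\le K(t,s)\le K_+$ for $0\le s\le t$, with deterministic constants $K_\pm$. Therefore $v\le(I+K)(W/\varphi)$, and
\[
0\le L_*v(t)\le\int_0^tK(t,s)\frac{W(s)}{\varphi(s)}\,ds\le V(t):=\int_0^t\frac{K_+W^+-K_-W^-}{\varphi}\,ds .
\]
The kernel $K(t,s)$ anticipates at time $s$, but the integrand of $V$ does not. We have obtained an adapted, absolutely continuous process with
\begin{equation}\label{V}
V\ge0,\qquad WV'\ge K_-W^2/\varphi .
\end{equation}

\textbf{Step 3: a cut-off.} For $T>T_0$, Lemma \ref{lem:energy} provides an adapted, absolutely continuous process $\chi=\chi_T$ that decreases from $1$ to $0$ on $[0,T]$ and satisfies
\[
E\int_0^T\varphi\,\chi'^2\,dt=1/\Res_T\longrightarrow0\qquad(T\to\infty).
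\]
For $\varepsilon>0$ let $\Theta=\chi^2e^{-\varepsilon V}\in[0,1]$. By \eqref{V},
\[
W\Theta'\le e^{-\varepsilon V}\Big(2\chi\chi'W-\varepsilon K_-\frac{\chi^2W^2}{\varphi}\Big)\le\frac{\varphi\,\chi'^2}{\varepsilon K_-}.
\]
So $\Theta W-(\varepsilon K_-)^{-1}\int_0^\cdot\varphi\chi'^2ds$ is a local supermartingale on $[0,T]$. It becomes nonnegative on adding the martingale closed by $W(T)^-+(\varepsilon K_-)^{-1}\int_0^T\varphi\chi'^2ds$. Hence it is a supermartingale. Since $\Theta(T)=0$,
\[
E\big[\chi_T(T_0)^2e^{-\varepsilon V(T_0)}W(T_0)\big]\ge-\frac1{\varepsilon K_-\Res_T}.
\]
By the Cauchy--Schwarz inequality,
\[
\big(E|1-\chi_T(T_0)|\big)^2\le\Res_T^{-1}\,E\int_0^{T_0}\frac{dt}{\varphi}\longrightarrow0 .
\]
Letting $T\to\infty$ and then $\varepsilon\to0$, we get $EW(T_0)\ge0$.
\end{proof}

\section{Necessity of the two criteria}

We now consider consumption from a linear delay equation, as in \cite[Example 3.5]{AHOP}, but with no algebraic relation imposed on the coefficients and with the solvency constraint $X\ge0$. The reward is
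\[
f=e^{-\rho_0t}U(c),\qquad c>0,
\]
where $\rho_0>0$ and $U$ is $C^1$, increasing and concave, with $U'(0+)=\infty$.

\subsection{Constant coefficients}

Let $\mu,\alpha,\beta$ be constants, let $\iota$ be a locally integrable income, and consider the deterministic system
\begin{equation}\label{det}
X'=\mu X+\alpha Y+\beta A+\iota-c .
\end{equation}
All locally integrable $c>0$ with $X\ge0$ and $\int_0^\infty|f|\,dt<\infty$ are admissible. The characteristic function is
\[
\Delta(s)=s-\mu-\alpha e^{-s\delta}-\beta\int_0^\delta e^{-(\rho+s)w}dw .
\]
The function $p=p_0e^{-\lambda t}$, $p_0>0$, solves \eqref{adj} exactly when $\Delta(\lambda)=0$.

\begin{theorem}\label{th:root}
Let $\lambda$ be a real zero of $\Delta$. Let $\hat c$ be continuous and admissible, with
\[
e^{-\rho_0t}U'(\hat c(t))=p(t)=p_0e^{-\lambda t},\qquad p(t)\hat X(t)\to0 .
\]
Then $\hat c$ is optimal if and only if $\lambda$ is the largest real zero of $\Delta$.
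\end{theorem}

\begin{proof}
The control $\hat c$ is an extremal. We have $\Gamma(s+\tau,s)=\kappa(\tau)p(s)$, where
\[
\kappa(\tau)=\alpha e^{-\lambda\delta}+\beta\int_\tau^\delta e^{-(\rho+\lambda)w}dw .
\]
Integration gives $\zeta D(\zeta)=\Delta(\lambda+\zeta)$. Since $\Delta(s)\to\infty$ as $s\to\infty$, condition \eqref{D} holds if $\lambda$ is the largest real zero. Then Theorem \ref{th:first} applies to every admissible control.

Conversely, let $\Delta(\lambda_1)=0$ with $\lambda_1>\lambda$, and let $j$ be the multiplicity of $\lambda$. For every constant $a$,
\[
\xi_0(t)=e^{\lambda_1t}+at^{j-1}e^{\lambda t}
\]
solves the homogeneous equation, and it is positive for $t\ge T_0$ if $T_0>0$ is large. The map $Z\mapsto Z+\int_0^\delta\kappa(\tau)Z(\cdot-\tau)\,d\tau$ sends $e^{\zeta t}$ to $D(\zeta)e^{\zeta t}$. It therefore sends $e^{(\lambda_1-\lambda)t}$ to $0$, and $t^{j-1}$ to the constant $D^{(j-1)}(0)\neq0$. Choose $a$ so that the expression \eqref{S}, computed for $\xi_0$, equals $-1$.

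Multiply $\xi_0$ by a smooth nonnegative function that is $0$ up to $T_0$ and $1$ after $T_0+1$, and call the result $\xi$. Then $\xi\ge0$, and
\[
k(t)=\mu\xi(t)+\alpha\xi(t-\delta)+\beta\int_{t-\delta}^te^{-\rho(t-s)}\xi(s)\,ds-\xi'(t)
\]
is continuous with compact support. For small $h>0$ the control $\hat c+hk$ is admissible, with state $\hat X+h\xi$. In this model $g-(f-\hat f)=-p(c-\hat c)$, so Lemma \ref{lem:S} gives $\int_0^\infty pk\,dt=1$. Hence
\[
\frac{d}{dh}J(\hat c+hk)\Big|_{h=0+}=\int_0^\infty pk\,dt>0,
\]
and $\hat c$ is not optimal.
\end{proof}

\begin{example}[A steady state that is not optimal]\label{ex:steady}\rm
Take $\delta=\log2$, $\rho=\rho_0=1$, $U(c)=c^\gamma/\gamma$ with $0<\gamma<1$, and
\[
X'=13X+12Y-48A-c,\qquad X_0=1 .
\]
Then $\hat c=1$ gives $\hat X=1$ and $p=e^{-t}$. The Hamiltonian is concave and is maximised at $\hat c$. Also $p\hat X\to0$, and $p(X-\hat X)\ge-e^{-t}$ for every admissible control. However,
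\[
\Delta(s)=s-13-12\cdot2^{-s}+48\,\frac{1-2^{-s-1}}{s+1}
\]
vanishes at $s=1$ and at $s=2$. So $\hat c$ is not optimal. This is not caused by an infinite value. Indeed $X'\le13X+12Y-c$ gives $\int_0^Tc\,dt\le e^{25T}$, so $J$ is bounded above when $\gamma<1/25$.
\end{example}

\subsection{Random coefficients}

Let $\mathcal E_t=\F_t$. The control is now $u=(c,\pi,\varpi)\in(0,\infty)\times\mathbb R\times L^2(\nu)$, and
\begin{equation}\label{market}
\begin{split}
dX={}&\big(\mu X+\alpha Y+\beta A+\iota-c+\pi\vartheta+\langle\varpi,\psi\rangle\big)dt\\
&+\pi\,dB+\int_{\mathbb R_0}\varpi(t,z)\,\tilde N(dt,dz).
\end{split}
\end{equation}
The brackets denote the inner product of $L^2(\nu)$. The processes $\mu,\alpha,\beta,\vartheta$ are predictable and bounded, $\psi$ is predictable and bounded in $L^2(\nu)$, and $\iota$ is predictable with $E\int_0^T\iota^2dt<\infty$. A control is admissible if $X\ge0$, $E\int_0^\infty|f|\,dt<\infty$, and
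\[
E\Big[\sup_{t\le T}X(t)^2+\int_0^T\big(c^2+\pi^2+\|\varpi\|^2\big)dt\Big]<\infty\qquad\text{for all }T .
\]
The Hamiltonian is maximised at $\hat u$ when, almost everywhere,
\begin{equation}\label{foc}
p=e^{-\rho_0t}U'(\hat c),\qquad q=-p\vartheta,\qquad r=-p\psi .
\end{equation}

\begin{theorem}\label{th:energy}
Let $\hat u$ be admissible. Let $(p,q,r)$ solve \eqref{adj} and \eqref{foc}, with $p>0$ and $E\int_0^T(p+1/p)\,dt<\infty$ for all $T$. Suppose that
\[
\ell(t,s):=-E[\Gamma(t,s)\mid\F_t]/p(t)
\]
satisfies (L), and that $E[\sup_{t\ge T}p(t)\hat X(t)]\to0$. Then $\hat u$ is optimal if and only if $\Res=\infty$.
\end{theorem}

\begin{proof}
The process $i(t)=\mu(t)-\ell(t,t)$ is bounded, and
\begin{equation}\label{dp}
dp(t)=-p(t^-)\Big(i\,dt+\vartheta\,dB+\int_{\mathbb R_0}\psi\,\tilde N(dt,dz)\Big).
\end{equation}
Hence $E\sup_{t\le T}p^2<\infty$, and $ap$ is a martingale, where $a(t)=\exp\int_0^ti\,ds$. It follows that $\hat u$ is an extremal. If $\Res=\infty$, it is optimal by Theorem \ref{th:second}.

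Suppose $\Res<\infty$. By \eqref{dp} and Lemma \ref{lem:path}, $E[\varphi(s)\mid\F_t]\le C\varphi(t)$ for $t\le s\le t+\delta$. So Lemma \ref{lem:energy} gives a martingale $M\ge0$ with
\begin{equation}\label{M}
M(0)=1,\qquad \int_0^\infty\frac M\varphi\,dt\le\Res\ \text{ a.s.},\qquad M\le C\varphi\ \text{ a.e.}
\end{equation}
We use it to build a plan that first saves and then consumes more than it saved.

\textbf{Step 1: the consumption plan.} Let $\tau=\inf\{t:p(t)>n\}\wedge1$ and $F=\{\tau=1\}$. Choose $n$ so large that $E[1_FM(1)]>0$. Since $U'(0+)=\infty$, we have $\hat c\ge c_0>0$ a.e.\ on $[0,\tau)$. Let $j(t)=\min\{1,(t-1)^+\}$, and for $\varepsilon>0$ put
\begin{align*}
S(t)&=a(t)p(t)(t\wedge\tau)(1-j(t))-\varepsilon j(t)1_FM(t),\\
k(t)&=-a(t)1_{\{t<\tau\}}+\big(a(t)\tau+\varepsilon1_FM(t)/p(t)\big)1_{\{1<t<2\}} .
\end{align*}
Then $k$ is bounded, and $S+\int_0^\cdot pk\,ds$ is a martingale. Therefore
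\begin{equation}\label{gain}
E\int_0^2pk\,dt=-ES(2)=\varepsilon E[1_FM(1)]>0 .
\end{equation}

\textbf{Step 2: solvency.} Let $\xi$ solve $\xi-L\xi=S/p$ with zero history. It is progressively measurable, and
\[
\frac{\xi(t)}{x_*(t)}=\frac{S(t)}{\varphi(t)}+\int_0^tK(t,s)\frac{S(s)}{\varphi(s)}\,ds .
\]
By \eqref{M}, $\xi$ is essentially bounded on each finite time interval. If $t\le1$, or outside $F$, then $S\ge0$ up to time $t$, and so $\xi(t)\ge0$. On $F$ and for $t>1$, the integral over $[0,1]$ is at least
\[
K_-\int_0^1\frac{s\,a(s)}{x_*(s)}\,ds\ge c_1>0 .
\]
The negative terms total at most $\varepsilon(C+K_+\Res)$, by \eqref{M}. Fix $\varepsilon$ so small that $\xi\ge0$ a.e.

\textbf{Step 3: the portfolio.} By construction, $p\xi=S-E[\Lambda(t)\mid\F_t]$, with $\Lambda$ as in \eqref{S}. Write
\[
d_0(t)=\alpha(t)\xi(t-\delta)+\beta(t)\int_{t-\delta}^te^{-\rho(t-s)}\xi(s)\,ds-k(t).
\]
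By \eqref{Lam}, $p\xi$ has a c\`adl\`ag version that is a semimartingale with drift $p\,(d_0+(\mu-i)\xi)$. Dividing by $p$, we get a version of $\xi$ that is a nonnegative semimartingale, bounded on finite intervals. It is therefore special, and its martingale part is locally square integrable.

Every such local martingale in the Brownian--Poisson filtration has the form $\int\pi\,dB+\iint\varpi\,d\tilde N$; see \cite[Theorem III.4.34]{JS}. Apply the product rule to $p\xi$, using \eqref{dp}, and compare drifts. This gives
\[
d\xi=\big(\mu\xi+d_0+\pi\vartheta+\langle\varpi,\psi\rangle\big)dt+\pi\,dB+\int_{\mathbb R_0}\varpi\,\tilde N(dt,dz).
\]
The It\^o formula for $\xi^2$, with localisation and the boundedness of $\xi$, $d_0$, $\mu$, $\vartheta$ and $\|\psi\|$ on $[0,T]$, yields $E\int_0^T(\pi^2+\|\varpi\|^2)\,dt<\infty$.

\textbf{Step 4: the gain.} Take a predictable version of $k$, and let $u_h=\hat u+h(k,\pi,\varpi)$. Its state is $\hat X+h\xi\ge0$. The quotients
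\[
h^{-1}e^{-\rho_0t}\big(U(\hat c+hk)-U(\hat c)\big)
\]
vanish after time $2$ and converge to $pk$ as $h\downarrow0$. Where $k\ge0$ they lie in $[0,pk]$. Where $k<0$ we have $\hat c\ge c_0$, so they are bounded for small $h$. Hence $u_h$ is admissible for small $h$, and \eqref{gain} gives $J(u_h)>J(\hat u)$.
\end{proof}

\begin{example}[The integrals of $1/\varphi$ and $1/E\varphi$ do not decide]\label{ex:two}\rm
In both cases below take $\beta=0$, $\psi=0$, $U=\log$, $X_0=0$, $\hat\pi=\hat\varpi=0$ and $\iota=\hat c=e^{-\rho_0t}/p$. Then $\hat X=0$ and Theorem \ref{th:energy} applies. In both cases
\[
\int_0^\infty\frac{dt}{\varphi(t)}=\infty\ \text{ a.s.},\qquad\int_0^\infty\frac{dt}{E\varphi(t)}<\infty .
\]

(a) Let $\mu=-\alpha>1/\delta$ and $\vartheta$ be constants, and let $p=\exp(-\vartheta B-\vartheta^2t/2)$. Then $\ell=\mu$. By comparison, $x_*$ lies between two positive multiples of $e^{\zeta t}$, where $\zeta>0$ solves $\mu\int_0^\delta e^{-\zeta\tau}d\tau=1$. Choose $\vartheta^2>2\zeta$, so that $\varphi\to0$ a.s., while $E\varphi=x_*$. The martingale $M=p$ has energy $\int_0^\infty dt/x_*<\infty$. So $\hat u$ is not optimal.

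(b) Let $n$ be $\F_1$-measurable and integer valued, with $P(n\ge j)=1/j$ for $j\ge1$. Put $\mu(t)=2/\delta$ on $(1,n]$ and $\mu(t)=1/\delta$ elsewhere. Put $\alpha(t)=-\mu(t-\delta)$, $\vartheta=0$ and $p=1$. Then $\ell(t,s)=\mu(s)$. By induction, $\varphi\ge2^j$ on $(1+j\delta,n]$, so $E\varphi$ grows exponentially.

After time $n+\delta$, $\varphi$ is the average of its values over the last window. Hence $\varphi\le C_j$ on $\{n=j\}$. For any martingale $M$ with $M(0)=1$ there is $j$ with $m:=E[M(1);n=j]\neq0$. Then $E[M(t)^2/\varphi(t)]\ge m^2/C_j$ for all $t\ge1$. So $\Res=\infty$, and $\hat u$ is optimal.
\end{example}

\section{Existence of the break-even path and of the extremal martingale}

\begin{lemma}\label{lem:path}
Assume (L). Then $x_*$ exists, is unique among locally bounded solutions, and is positive and progressively measurable. There are deterministic constants such that
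\[
C^{-1}\le\frac{x_*(t)}{x_*(s)}\le C\quad(|t-s|\le\delta),\qquad 0<K_-\le K(t,s)\le K_+\quad(0\le s\le t).
\]
\end{lemma}

\begin{proof}
Picard iteration gives a unique, nonnegative, progressively measurable solution. We may assume $\ell_-\delta/2\le1\le\ell_+\delta$. Put $k=\ell_-1_{[0,\delta/2]}$ and $I(t)=\int_{t-\delta}^tx_*\,ds$. Then
\[
k*x_*\le x_*\le\ell_+I\qquad\text{on all of }\mathbb R .
\]
The fivefold convolution $k^{*5}$ is continuous and positive on $(0,5\delta/2)$. So $\frac12(k+k^{*5})\ge c_1>0$ on $[0,2\delta]$. Iterating the left inequality, we get $x_*(t)\ge c_1\int_{t-2\delta}^tx_*\,ds$. Also $I'\le\ell_+I$. For $t-\delta\le s\le t$ it follows that
\[
x_*(t)\ge c_1I(s)\ge\frac{c_1}{\ell_+}x_*(s),\qquad x_*(t)\le\ell_+e^{\ell_+\delta}I(s)\le\frac{\ell_+e^{\ell_+\delta}}{c_1}x_*(s).
\]
This proves positivity and the first pair of bounds.

Consequently $k(t-s)/C\le\ell_*(t,s)\le C\ell_+$ and $\int_{t-\delta}^t\ell_*(t,s)\,ds=1$. For $t-s\le\delta$, the series for $K$ is at most $C\ell_+e^{C\ell_+\delta}$. Its first and fifth terms give a positive lower bound. For $t-s>\delta$,
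\[
K(t,s)=\int_{t-\delta}^t\ell_*(t,v)K(v,s)\,dv
\]
is an average of earlier values. Gronwall's inequality, applied to $(K-K_+)^+$ and $(K_--K)^+$, shows that both bounds persist.
\end{proof}

In particular, $x_*$ and $1/x_*$ have deterministic bounds on finite intervals. So the weight $\varphi$ in Theorems \ref{th:second} and \ref{th:energy} satisfies the hypothesis of the next lemma.

\begin{lemma}\label{lem:energy}
Let $\varphi>0$ be progressively measurable, with $E\int_0^T(\varphi+1/\varphi)\,dt<\infty$ for all $T$. Define $\Res_T$ as in \eqref{R}, with $[0,T)$ in place of $[0,\infty)$.
\begin{itemize}
\item[(a)] There is an adapted, absolutely continuous process $\chi_T$ that decreases from $1$ to $0$ on $[0,T]$, with $E\int_0^T\varphi\chi_T'^2\,dt=1/\Res_T$.
\item[(b)] $\Res_T\uparrow\Res$ as $T\to\infty$.
\item[(c)] If $\Res<\infty$, there is a martingale $M\ge0$ with $M(0)=1$ and $\int_0^\infty M/\varphi\,dt\le\Res$ a.s. If also $E[\varphi(s)\mid\F_t]\le C\varphi(t)$ for $t\le s\le t+\delta$, then $M\le(C\Res/\delta)\varphi$ a.e.
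\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: the minimiser.} Let $\mathcal H_T$ be the Hilbert space of progressively measurable processes with squared norm $E\int_0^TM^2/\varphi\,dt$. Convergence in $\mathcal H_T$ implies convergence in $L^1(dt\times P)$. For martingales this implies $L^1$ convergence at each $t<T$, because the $L^1$ norm of a martingale is nondecreasing.

So the martingales with $M(0)=1$ form a closed affine subspace, which contains the constant $1$. Let $M=M_T$ be its element of least norm. Then $0<\Res_T<\infty$, and
\begin{equation}\label{euler}
E\int_0^T\frac{M\tilde M}{\varphi}\,dt=\Res_T\tilde M(0)\qquad\text{for every martingale }\tilde M\in\mathcal H_T .
\end{equation}
Testing with all bounded martingales gives $\int_0^TM/\varphi\,dt=\Res_T$ a.s. Put
\[
\chi(t)=1-\Res_T^{-1}\int_0^tM/\varphi\,ds .
\]
Then $\chi(T)=0$ and $E\int_0^T\varphi\chi'^2dt=1/\Res_T$.

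\textbf{Step 2: its sign.} Fix $t<T$ and a set $F\in\F_t$ on which $M(t)$ is bounded. Apply \eqref{euler} with $\tilde M(s)=1_FM(s)$ for $s\ge t$ and $\tilde M(s)=E[1_FM(t)\mid\F_s]$ for $s<t$. Since $F$ is arbitrary, we obtain
\[
\Res_T\,\chi(t)M(t)=E\Big[\int_t^TM^2/\varphi\,ds\ \Big|\ \F_t\Big]\ge0 .
\]
Thus $\chi\chi'\le0$ a.e., and $|\chi|$ is nonincreasing. As $\chi$ is continuous and starts at $1$, it is nonnegative and nonincreasing. This proves (a) and shows that $M_T\ge0$.

\textbf{Step 3: the infinite horizon.} Clearly $\Res_T$ increases to some $\Res'\le\Res$. Suppose $\Res'<\infty$. Extend each $M_n$ by zero, and let $M$ be a weak limit point in $\mathcal H_\infty$.

For fixed $T$, consider the processes that on $[0,T)$ are nonnegative martingales starting at $1$, with $\int_0^TM/\varphi\,dt\le\Res'$ a.s. They form a convex set, which is closed by Step 1 and Fatou's lemma. It is therefore weakly closed, and it contains $M_n$ for $n\ge T$. Hence $M$ is a nonnegative martingale on $[0,\infty)$ with $M(0)=1$, with $\int_0^\infty M/\varphi\,dt\le\Res'$, and with energy at most $\Res'$. This proves (b) and the first part of (c).

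Finally, the martingale property gives
\[
E\Big[\int_t^{t+\delta}\frac{M^2}{\varphi}\,ds\ \Big|\ \F_t\Big]=E\Big[M(t+\delta)\int_t^{t+\delta}\frac M\varphi\,ds\ \Big|\ \F_t\Big]\le\Res M(t).
\]
By the conditional Cauchy--Schwarz inequality,
\[
\delta^2M(t)^2=\Big(E\Big[\int_t^{t+\delta}M\,ds\ \Big|\ \F_t\Big]\Big)^2\le\Res M(t)\cdot C\delta\varphi(t),
\]
which is the last claim.
\end{proof}

\end{document}
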